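# A Sharp Threshold for the Equivalence of Null Space and Orthogonal Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Null space LDA (NLDA) and orthogonal LDA (OLDA) extend linear discriminant analysis to data with singular scatter matrices. Ye and Xiong (2006) proved that the two methods are equivalent under a rank condition on the sample. They left open when this condition holds, and their theorem does not describe NLDA when it fails.

In this paper, we answer both questions for naive Bayes data whose features may be continuous or discrete, dense or arbitrarily sparse, with frequencies that vary between classes by a bounded factor. We show that, with high probability, NLDA equals OLDA applied after certain classes have been merged. Outside a critical window, these classes are determined by an explicit optimization problem with one variable per class. This gives a sharp threshold for the equivalence of the two methods. For features obeying Zipf's law with exponent $1/\beta$, the threshold lies at $e^{-\beta}/(1-\beta)$ observed features per data point, and below it NLDA has no discriminant vector.

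**Keywords:** linear discriminant analysis, null space, sparse random matrix, sharp threshold, Zipf's law

## 1. Introduction

Linear discriminant analysis (LDA) projects labelled data onto a few directions that separate the classes. For text, images and gene expression data, the number $m$ of features often exceeds the number $n$ of data points, and the classical formulation breaks down. Null space LDA (Chen et al., 2000; Huang et al., 2002) responds by using only directions along which every class collapses to a point. Orthogonal LDA (Ye, 2005) uses a pseudo-inverse and then orthogonalizes.

Ye and Xiong (2006) proved that NLDA and OLDA are equivalent if the total, between-class and within-class scatter matrices satisfy

$$\text{C1}:\quad \operatorname{rank}(S_t)=\operatorname{rank}(S_b)+\operatorname{rank}(S_w).$$

They also showed that C1 follows from condition C2, the linear independence of the data points. In their experiments C1 held for eight high-dimensional data sets and failed for a ninth, a text collection with over ten times as many features as training points. They proposed a theoretical analysis of C1 as future work.

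The later results on LDA known to us assume a rank condition or general position. Ye (2007) used C1 to relate LDA to least squares. Ahn and Marron (2010) studied the two-class null space direction for continuous data with $m\ge n-1$. Qu and Pei (2026) record that, with $k$ classes in general position, NLDA has $\max\{0,\operatorname{rank}(S_t)-n+k\}$ directions. Sparse data need not be in general position, and we will see that this count can fail for them.

The closest results on C2 come from random matrix theory. They cover independent entries whose atoms are bounded away from one (see Polavarapu, 2026), sparse Bernoulli entries with a common frequency (Basak and Rudelson, 2021), and sparse matrices whose row and column weights follow fixed distributions of finite variance (Coja-Oghlan et al., 2019, 2022). Within their models these results are in several respects finer than ours. They do not cover an arbitrary mixture of frequent and rare features. Nor do they decide C1, which can hold when the rank is far from full.

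In this paper, we determine the relationship between NLDA and OLDA without assuming C1. Suppose that the features are independent given the class, and that feature $f$ is nonzero with probability $p_{fi}$ in class $i$, which has $n_i$ points. Define

$$V(s)=\sum_{f=1}^m\Big(1-e^{-\sum_i p_{fi}s_i}\Big),\qquad H(s)=\sum_{i=1}^k s_i\log\frac{en_i}{s_i},\qquad 0\le s_i\le n_i. \tag{1}$$

For text, $V(s)$ is the expected vocabulary of a collection containing a Poisson number of documents from class $i$, with mean $s_i$. Under the assumptions of Section 3, and up to a factor $1\pm\varepsilon$ in $V$, the following statements hold with high probability.

- The data points are linearly independent exactly when $V(s)\ge H(s)$ for all $s$ with $\sum_i s_i\ge1$ (Theorem 5.1).
- Let $t$ maximize $H-V$. Then NLDA equals OLDA applied after merging all classes with $t_i\ge1$ (Theorem 6.1, the main result). In particular, NLDA and OLDA are equivalent exactly when there is at most one such class.
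- Under Zipf's law the threshold has a closed form, and it can exceed the classical value of one observed feature per data point by an arbitrarily large factor (Corollary 7.1).

Section 2 recalls the two methods, and Section 3 introduces the model. The rank of the data matrix is computed in Section 4, and linear independence is settled in Section 5. Section 6 proves the main result, Section 7 gives two examples, and Section 8 concludes. Table 1 collects the notation.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $A$ | $m\times n$ data matrix | $a_j$, $r_f$ | columns and rows of $A$ |
| $I_i$ | index set of class $i$ | $\mathbf n$ | $(n_1,\dots,n_k)$ |
| $\mu_i$, $\mu$ | class and global centroids | $\nu$ | $\dim\ker A$ |
| $\mathcal N$, $\mathcal O$ | NLDA and OLDA subspaces | $\mathcal O_J$ | OLDA subspace after merging $J$ |

Table 1: Notation.

## 2. Null Space LDA and Orthogonal LDA

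The scatter matrices are

$$S_w=\frac1n\sum_{i}\sum_{j\in I_i}(a_j-\mu_i)(a_j-\mu_i)^T,\qquad S_b=\sum_i\frac{n_i}{n}(\mu_i-\mu)(\mu_i-\mu)^T,\qquad S_t=S_w+S_b.$$

NLDA and OLDA (Algorithms 1 and 2 of Ye and Xiong, 2006) return orthonormal bases of

$$\mathcal N=\ker(S_w)\cap\operatorname{range}(S_t)\qquad\text{and}\qquad\mathcal O=S_t^+\operatorname{range}(S_b),$$

respectively. We call the methods *equivalent* if $\mathcal N=\mathcal O$. Their transformations then differ by an orthogonal factor, so they give the same value of the OLDA criterion and the same distances between projected points.

For $J\subseteq\{1,\dots,k\}$, let

$$\mathcal O_J=S_t^+\operatorname{span}\{\mu_i-\mu: i\notin J\}.$$

Since $\sum_i n_i(\mu_i-\mu)=0$, this is the OLDA subspace obtained when the classes in $J$ are merged into one. In particular, $\mathcal O_J=\mathcal O$ if $|J|\le1$.

To compare these spaces, define

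$$Z=\{z\in\mathbb R^k:\text{ some }g\in\mathbb R^m\text{ has }g^Ta_j=z_i\text{ for all }i\text{ and all }j\in I_i\},$$

and let $Z_J=\{z\in\mathbb R^k:z_i=0\text{ for all }i\in J\}$.

**Lemma 2.1** *Let $Tz=S_t^+\sum_i (n_i/n)z_i(\mu_i-\mu)$. Then $\mathcal N=T(Z)$ and $\mathcal O_J=T(Z_J)$. In particular, $\mathcal N\subseteq\mathcal O$, with equality if and only if C1 holds.*

**Proof** A vector $g$ lies in $\ker S_w$ exactly when $g^Ta_j$ is constant on each class. If these constants form $z$, then

$$S_tg=\frac1n\sum_j(a_j-\mu)a_j^Tg=\sum_i\frac{n_i}{n}z_i(\mu_i-\mu).$$

Thus $Tz$ is the orthogonal projection of $g$ onto $\operatorname{range}(S_t)$. Since $\ker S_t\subseteq\ker S_w$, this projection maps $\ker S_w$ onto $\mathcal N$. The formula for $\mathcal O_J$ is immediate. Finally, $\dim\mathcal N=\operatorname{rank}(S_t)-\operatorname{rank}(S_w)$ and $\dim\mathcal O=\operatorname{rank}(S_b)$. ∎

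This lemma is elementary, and the two dimensions already appear in Section 7.2 of Ye and Xiong (2006). Our task is to determine $Z$.

## 3. The Naive Bayes Model

Fix $k\ge2$ and $\eta\in(0,1/2]$, and write $p_{fi}=\mathbb P(A_{fj}\ne0)$ for $j\in I_i$. We use two assumptions.

- **A1.** The entries of $A$ are independent, and the law of $A_{fj}$ depends only on $f$ and the class of $j$. No entry takes any single *nonzero* value with probability above $1-\eta$. Every class has $n_i\ge\eta n$ points.
- **A2.** $p_{fi}\ge\eta\,p_{fi'}$ for all $f,i,i'$.

Assumption A1 is in force throughout, while A2 is used only where stated. There is no moment condition and no lower bound on the frequencies. Both $m$ and the laws of the entries may depend arbitrarily on $n$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, and we always take $n$ large. The positive constants $c,C$ may change from line to line. They, and all $o(\cdot)$ terms, depend only on $k$, $\eta$ and other explicitly fixed parameters.

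### 3.1 The Optimization Problem

Let $B=\prod_i[0,n_i]$ and $|s|=\sum_is_i$, and let $e_i$ be the $i$-th unit vector. Put

$$\lambda_f(s)=\sum_ip_{fi}s_i,\qquad v_f(s)=1-e^{-\lambda_f(s)},$$

so that $V=\sum_fv_f$. Each $v_f$ is concave and nondecreasing, and $\frac12\min\{1,\lambda_f\}\le v_f\le\min\{1,\lambda_f\}$. For $s\in B$ with $|s|=\sigma>0$,

$$\max\Big\{\sigma,\ \sigma\log\frac{\eta n}{\sigma}\Big\}\le H(s)\le\sigma\log\frac{en}{\sigma}\le n. \tag{2}$$

The middle inequality is the log-sum inequality. It is an equality when $s$ is proportional to $\mathbf n$.

For $\theta>0$, let $t^\theta$ be any maximizer over $B$ of $\Psi_\theta=H-\theta V$.

**Lemma 3.1** *The point $t=t^\theta$ satisfies $\theta V(t)\le H(t)$ and*

$$t_i=n_i\,e^{-\theta\,\partial_iV(t)},\qquad\text{where}\quad\partial_iV(t)=\sum_fp_{fi}e^{-\lambda_f(t)}. \tag{3}$$

*Under A2, $t^{\theta'}\le t^\theta$ coordinatewise whenever $\theta'>\theta$.*

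**Proof** The inequality follows from $\Psi_\theta(0)=0$. The derivative $\partial_i\Psi_\theta=\log(n_i/s_i)-\theta\partial_iV$ is $+\infty$ at $s_i=0$ and nonpositive at $s_i=n_i$. It therefore vanishes at $t$, which gives (3).

The last claim follows by the lattice argument of Topkis (1978). Let $t'=t^{\theta'}$. The mixed partial derivatives of $\Psi_\theta$ are nonnegative, so

$$0\ge\Psi_\theta(t\vee t')-\Psi_\theta(t)\ge\Psi_\theta(t')-\Psi_\theta(t\wedge t')\ge(\theta'-\theta)\big(V(t')-V(t\wedge t')\big).$$

Under A2, either $V$ is strictly increasing in every coordinate, which forces $t'\le t$, or $V\equiv0$ and $t=t'=\mathbf n$. ∎

### 3.2 Probabilistic Tools

We use Chernoff bounds and two other classical inequalities. The Kolmogorov–Rogozin inequality (Rogozin, 1961) implies that if independent real variables have largest atoms $1-q_j$, then the atoms of their sum are at most $C(\sum_jq_j)^{-1/2}$.

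McDiarmid's (1989) inequality concerns a function of $n$ independent arguments that changes by at most $d$ when one argument changes. It deviates from its mean by $y$ or more with probability at most $2\exp(-2y^2/(nd^2))$. This applies with $d=1$ to $\nu$ as a function of the columns.

**Lemma 3.2** *Let $X=\sum_jX_j$, where the $X_j$ are independent and take no single nonzero value with probability above $1-\eta$. Let $\lambda=\sum_j\mathbb P(X_j\neq0)$. Then*

*(a) $\mathbb P(X=x)\le C/\sqrt\lambda$ for every $x$;*

*(b) $\mathbb P(X\ne0)\ge\max\{\lambda-\lambda^2,\ c\min(1,\lambda)\}$;*

*(c) $\mathbb P(X\ne x)\ge c$ for every $x\ne0$.*

**Proof** The largest atom of $X_j$ is at most $1-\eta\,\mathbb P(X_j\ne0)$, which gives (a). Exactly one term is nonzero with probability at least $\lambda-\lambda^2$, and all terms vanish with probability at least $1-\lambda$. This gives the first bound in (b), and it gives the remaining claims when $\lambda<1/4$.

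If $\lambda\ge1/4$, then either one term is nonzero with probability at least $1/4$, or some partial sum has its own parameter $\lambda$ in $[1/4,1/2]$. That term or partial sum has all atoms at most $1-c$. Adding independent terms cannot increase the largest atom. ∎

The *support* of a subspace is the union of the supports of its vectors. The *profile* of $S\subseteq\{1,\dots,n\}$ is the vector $(|S\cap I_i|)_{i}$. Every real subspace contains a vector with the whole support. Hence, if $\operatorname{supp}K$ has profile $s$, Lemma 3.2 with $\lambda=\lambda_f(s)$ gives lower bounds for $\mathbb P(r_f\not\perp K)$.

**Lemma 3.3** *Let $K_0\supseteq K_1\supseteq\dots\supseteq K_M$ be an adapted sequence of random subspaces with $\dim K_0\le d$. Let $\mathcal P$ be a property that passes from a subspace to all larger subspaces of $K_0$. Suppose that $\mathbb P(K_l\ne K_{l-1}\mid\text{past})\ge q_l$ whenever $K_{l-1}$ has $\mathcal P$, where the $q_l$ are deterministic. Then for every $x>0$,*

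$$\mathbb P(K_M\text{ has }\mathcal P)\le\exp\Big(xd-(1-e^{-x})\sum_lq_l\Big).$$

*In particular, this probability is at most $\exp(d-\frac12\sum_lq_l)$.*

**Proof** The variables $Y_l=e^{x\dim K_l}\mathbf 1\{K_l\text{ has }\mathcal P\}$ satisfy $\mathbb E[Y_l\mid\text{past}]\le(1-(1-e^{-x})q_l)Y_{l-1}$. Iterate this bound, and take $x=1$ for the last claim. ∎

## 4. Rank of the Data Matrix

In this section, we compute $\nu$ up to an error $o(n)$. Variational formulas of this kind are known for sparse matrices of bounded average degree (Bordenave et al., 2011; Coja-Oghlan et al., 2019). We need one that is uniform over all frequencies.

The first step is a deterministic variant of the pinning lemma of Coja-Oghlan et al. (2019). Its error is multiplicative, which allows us to sum over any number of features. For a subspace $K\subseteq\mathbb R^n$, let $K_D$ consist of its vectors that vanish on $D$.

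**Lemma 4.1** *Every subspace $K\subseteq\mathbb R^n$ has a subspace $K'$ of codimension at most $(k+1)n^{7/8}$ in $K$ such that the profile $s$ of $\operatorname{supp}K'$ satisfies*

$$\mathbb P(r_f\not\perp K)\ge(1-Cn^{-1/16})\,v_f(s)\quad\text{for all }f.$$

**Proof** Choose $K'\subseteq K$ to minimize

$$|\operatorname{supp}K'|+\sqrt n\,(\dim K-\dim K')+n^{11/8}\,\#\{i:I_i\cap\operatorname{supp}K'\ne\emptyset\}.$$

Comparison with $K$ gives the bound on the codimension. Let $S=\operatorname{supp}K'$. Comparison with $K'_D$, whose codimension in $K'$ is at most $|D|$, gives

$$|S\setminus\operatorname{supp}K'_D|\le\sqrt n\,|D|\quad\text{for every }D. \tag{4}$$

The same comparison with $D=S\cap I_i$ shows that $s_i=0$ or $s_i\ge n^{7/8}$.

Let $\lambda=\lambda_f(s)$. If $\lambda\ge n^{1/8}$, apply Lemma 3.2(a). Otherwise each entry $A_{fj}$ with $j\in S$ is nonzero with probability at most $n^{-3/4}$. The random set $D=\{j\in S:A_{fj}\ne0\}$ is nonempty with probability at least $v_f(s)$.

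If $r_f\perp K'$ and $j\in D$, then $j\notin\operatorname{supp}K'_{D\setminus\{j\}}$. The set $D\setminus\{j\}$ is independent of the event $j\in D$. Therefore, by (4),

$$\begin{aligned}\mathbb P(D\ne\emptyset,\ r_f\perp K')&\le\sum_{j\in S}\frac{\mathbb P(j\in D)}{\mathbb P(j\notin D)}\,\mathbb P(j\notin D,\ j\notin\operatorname{supp}K'_D)\\&\le2n^{-3/4}\sqrt n\,\lambda\le4n^{-1/8}v_f(s).\end{aligned}$$

Subtracting this from $\mathbb P(D\neq\emptyset)$ proves the lemma. ∎

The next proof adds the features one at a time and applies a discrete comparison principle. The idea comes from the Hamilton–Jacobi approach to disordered systems (Mourrat, 2021), and the comparison function is a smoothed form of the formula of Hopf (1965).

**Theorem 4.1** *Under A1, $\mathbb E\nu=\max_B(H-V)+o(n)$.*

**Proof** For $u\in[0,\infty)^k$, keep each point of class $i$ independently with probability $e^{-u_i}$. Let $K_f(u)$ consist of the vectors in $\mathbb R^n$ that are supported on the kept points and orthogonal to $r_1,\dots,r_f$. Put $N_f(u)=\mathbb E\dim K_f(u)$. Then $N_0(u)=\sum_in_ie^{-u_i}$, $N_m(0)=\mathbb E\nu$, and

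$$N_{f-1}(u)-N_f(u)=\mathbb P\big(r_f\not\perp K_{f-1}(u)\big)\in[0,1],\qquad-\partial_iN_f(u)=\mathbb E\,|I_i\cap\operatorname{supp}K_f(u)|. \tag{5}$$

The second identity follows by differentiating in the keeping probabilities, since discarding a kept point lowers the dimension by one exactly when the point is in the support.

*Lower bound.* Start from $t=t^1$. Discard every class with $t_i<n^{3/4}$, together with its coordinate. This does not increase $\nu$ or $V(t)$, and it lowers $H(t)$ by $o(n)$. If no class remains, there is nothing to prove.

Let $\bar N_f(u)$ be the average of $N_f$ over the cube of side $n^{-1/2}$ with lowest corner $u$. By (5), corresponding partial derivatives of $\bar N_f$ and $\bar N_{f-1}$ differ by at most $\sqrt n$. Define

$$\Lambda_f=\min_{u\ge0}\,[\bar N_f(u)+u\cdot t].$$

At a minimizer $u$ we have $-\partial_i\bar N_f(u)\le t_i$, and hence $-\partial_i\bar N_{f-1}(u)\le t_i+\sqrt n$.

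The row $r_f$ can lower the dimension only if it has a nonzero entry on the current support. For a support of profile $s$, this has probability $1-\prod_i(1-p_{fi})^{s_i}$. If $p_{fi}\le n^{-1/2}$ for all remaining classes, Jensen's inequality and (5) give

$$\bar N_{f-1}(u)-\bar N_f(u)\le1-\prod_i(1-p_{fi})^{t_i+\sqrt n}\le(1+o(1))\,v_f(t).$$

Otherwise $v_f(t)\ge1-\exp(-n^{1/4})$, and the same final bound holds trivially. Thus $\Lambda_f\ge\Lambda_{f-1}-(1+o(1))v_f(t)$.

Direct minimization gives $\Lambda_0\ge H(t)-\sqrt n$. Since $V(t)\le n$, we obtain

$$\mathbb E\nu\ge\bar N_m(0)\ge\Lambda_m\ge H(t)-V(t)-o(n).$$

*Upper bound.* We return to all $k$ classes. Fix $\theta\in(0,1)$, and set $b=n^{-1/32}$, $h=n^{-1/16}$ and $\xi=2n^{31/32}$. Let $W_f(u)$ be the average, over $u'\in u+[0,b]^k$, of

$$\max_{s\in B\cap\mathbb Z^k}\Big[H(s)-u'\cdot s-\theta\sum_{f'\le f}v_{f'}(s)\Big].$$

Then $x=-\nabla W_{f-1}(u)$ is the average over this cube of the maximizers for index $f-1$. It has three properties.

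1. $0\le W_{f-1}(u)-W_f(u)\le\theta v_f(x)$. Insert those maximizers into the problem for index $f$, and use Jensen's inequality.
2. $x_i=0$ if $u_i>\log(en)$, because every maximizer then has $s_i=0$.
3. $W_{f-1}(u)-W_{f-1}(u+he_i)\ge hx_i-nh^2/b$, because shifting the cube by at most $h$ along $e_i$ changes the average of $s_i$ by at most $nh/b$.

Define

$$\Delta_f=\max_{u\in[0,\,2+\log n]^k}\big[N_f(u)-W_f(u)+\xi|u|\big].$$

We claim that $\Delta_f\le\Delta_{f-1}$. Let $u$ attain $\Delta_f$, and let $x=-\nabla W_{f-1}(u)$. If $x_i>0$, then $u+he_i$ is admissible by property 2, so

$$N_f(u)-N_f(u+he_i)\ge W_f(u)-W_f(u+he_i)+\xi h.$$

Replacing $f$ by $f-1$ changes each of the two differences by at most one. By property 3,

$$N_{f-1}(u)-N_{f-1}(u+he_i)\ge hx_i+n^{29/32}-2. \tag{6}$$

Let $K=K_{f-1}(u)$, and put $d_i(K)=\dim K-\mathbb E_D\dim K_D$, where $D$ contains each point of $I_i$ independently with probability $1-e^{-h}$. The mean of $d_i(K)$ is the left side of (6). Changing one column, together with whether it is kept, changes $d_i(K)$ by at most two. By McDiarmid's inequality, with probability $1-o(1)$,

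$$d_i(K)\ge hx_i+\tfrac12n^{29/32}\quad\text{for all }i\text{ with }x_i>0.$$

On the other hand, take $K'$ and $s$ from Lemma 4.1. Since $\dim K_D\ge\dim K'-|D\cap\operatorname{supp}K'|$, we have $d_i(K)\le(k+1)n^{7/8}+hs_i$. Hence $s\ge x$ on the event above. The row $r_f$ is independent of $K$, so

$$N_{f-1}(u)-N_f(u)\ge(1-o(1))v_f(x)\ge\theta v_f(x)\ge W_{f-1}(u)-W_f(u).$$

This proves the claim.

The choice $s_i=\lfloor n_ie^{-u_i'}\rfloor$ shows that $W_0\ge N_0-nb-k$. Thus $\Delta_0\le o(n)$, and

$$\mathbb E\nu\le W_m(0)+\Delta_m\le\max\Psi_\theta+o(n)\le\max\Psi_1+\frac{1-\theta}{\theta}\,n+o(n),$$

where the last step uses $V(t^\theta)\le n/\theta$. Let $\theta$ tend to one. ∎

## 5. Linear Independence of the Data Points

A single linear dependency can destroy C1, so an error $o(n)$ in the rank is too large for our purpose. We next bound the number of points that take part in any dependency.

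**Lemma 5.1** *Fix $\varepsilon\in(0,1)$, and let $1\le\rho\le n/\log n$. Suppose that $V(s)\ge(1+\varepsilon)H(s)$ for all $s\in B$ with $|s|\ge\rho$. Then*

$$\mathbb P(|\operatorname{supp}\ker A|\ge\rho)\le C\exp\big(-c\rho\log(n/\rho)\big).$$

**Proof** *Small supports.* Fix a set $S$ of profile $s$ and size $\sigma\in[\rho,\delta n]$, where $\delta$ is a small constant. Apply Lemma 3.3 to $K_0=\mathbb R^S$, intersected successively with $r_1^\perp,\dots,r_m^\perp$, and to the property of having support $S$.

For a large constant $L=L(\varepsilon,\eta)$, Lemma 3.2(b) allows

$$q_f=(1-\varepsilon/4)\,v_f(Ls)/L.$$

Indeed, $v_f(Ls)/L\le\min\{\lambda_f(s),1/L\}$. We use the first bound in Lemma 3.2(b) when $\lambda_f(s)\le\varepsilon/4$, and the second otherwise.

If $\delta\le\eta/L$, then $Ls\in B$. The hypothesis and (2) give

$$\sum_fq_f\ge(1+\varepsilon/2)\,\sigma\log\frac{\eta n}{L\sigma}.$$

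Choose $x$ in Lemma 3.3 so that $(1-e^{-x})(1+\varepsilon/2)=1+\varepsilon/4$. There are at most $(en/\sigma)^\sigma$ sets of size $\sigma$, so

$$\mathbb P(|\operatorname{supp}\ker A|=\sigma)\le\exp\Big(C\sigma-\frac\varepsilon4\sigma\log\frac n\sigma\Big),$$

with $C$ independent of $\delta$. For small $\delta$, this is at most $\exp(-\sigma-\frac\varepsilon8\rho\log(n/\rho))$. The sum over $\sigma\in[\rho,\delta n]$ satisfies the required bound.

*Large supports.* Reserve each feature independently with probability $\varepsilon/4$, and write $V=V'+V''$, where $V''$ is the reserved part. By Chernoff bounds and a union bound, some outcome of this choice satisfies

$$V'(s)\ge H(s)\ \text{ for all }s\in B\cap\mathbb Z^k\text{ with }|s|\ge n/\log n,\qquad V''(n_ie_i)\ge\varepsilon n_i/8\ \text{ for all }i.$$

Fix such an outcome. Rounding $s$ down changes $H$ by $O(\log n)$, so (2) gives $\max_B(H-V')=o(n)$. By Theorem 4.1 and McDiarmid's inequality, for any fixed $\zeta>0$ the kernel of the unreserved rows has dimension at most $\zeta n$, except with probability $2e^{-\zeta^2n}$.

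Now reveal the reserved rows. Apply Lemma 3.3 to the property that the support contains at least $\delta n/k$ points of $I_i$. Lemma 3.2(b) allows $q_f=c(\delta/k)v_f(n_ie_i)$, so $\sum_fq_f\ge c_1n$ for a constant $c_1>0$. Take $\zeta=c_1/4$ and sum over $i$. We obtain $\mathbb P(|\operatorname{supp}\ker A|\ge\delta n)\le Ce^{-cn}$, which suffices because $\rho\log(n/\rho)\le n$. ∎

This gives the threshold for C2. Assumption A2 is not needed.

**Theorem 5.1** *Assume A1, and fix $\varepsilon\in(0,1)$.*

*(a) If $V(s)\ge(1+\varepsilon)H(s)$ for all $s\in B$ with $|s|\ge1$, then w.h.p. the data points are linearly independent, and NLDA and OLDA are equivalent.*

*(b) If $V(s)\le(1-\varepsilon)H(s)$ for some $s\in B$ with $|s|\ge1$, then w.h.p. the data points are linearly dependent.*

**Proof** For (a), take $\rho=1$ in Lemma 5.1. Linear independence gives $Z=\mathbb R^k$, so $\mathcal N=\mathcal O$.

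For (b), let $\sigma=|s|$ and $\omega=n/\sigma$. By passing to subsequences, we may assume that $\omega$ is bounded or tends to infinity. In the first case $H(s)-V(s)\ge\varepsilon\sigma\ge cn$, and Theorem 4.1 and McDiarmid's inequality apply.

In the second case, let $F=\{f:\lambda_f(s)>\delta^2\}$ for a small constant $\delta$. Then $|F|\le 2V(s)/\delta^2\le C\sigma\log(e\omega)$, and

$$\sum_is_i\sum_{f\notin F}p_{fi}\le e^{\delta^2}V(s)\le e^{\delta^2}(1-\varepsilon)\,\sigma\log(e\omega).$$

The classes with $s_i\ge\delta\sigma$ have total weight at least $(1-k\delta)\sigma$. One of them therefore has

$$\sum_{f\notin F}p_{fi}\le \frac{e^{\delta^2}(1-\varepsilon)}{1-k\delta}\log(e\omega),$$

and it also has $p_{fi}\le\delta$ for all $f\notin F$. For small $\delta$, a point of this class vanishes outside $F$ with probability at least $(e\omega)^{-1+\varepsilon/2}$. The number of such points is binomial with mean at least $c\sigma\omega^{\varepsilon/2}$. It exceeds $|F|$ w.h.p., and these points are then dependent. ∎

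**Remark 1** *If all features are almost surely nonzero, then $V(s)=m(1-e^{-|s|})$, and the threshold is the classical $m\approx n$. In general, the inequality $V\ge H$ at $s=\mathbf n$ asks for $n$ observed features, and at $|s|=1$ it asks for about $\log n$ nonzero entries per point. Section 7.1 shows that an intermediate scale can be the decisive one.*

## 6. Relationship Between NLDA and OLDA Without the Rank Condition

We now allow the data points to be dependent. Define

$$J(\theta)=\{i:t_i^\theta\ge1\}.$$

Under A2, this set shrinks as $\theta$ grows, by Lemma 3.1. Throughout this section, $\varepsilon\in(0,1/2)$ is fixed. We first show that classes outside $J(1-\varepsilon)$ take part in no dependency.

**Lemma 6.1** *Assume A1 and A2. If $i\notin J(1-\varepsilon)$, then w.h.p. every vector in $\ker A$ vanishes on $I_i$.*

**Proof** Let $t=t^{1-\varepsilon}$, $t'=t^{1-\varepsilon/2}$, $\sigma=\max\{1,|t|\}$ and $\tau=\varepsilon\eta/12$. Since $t_i<1$, Eq. (3) gives

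$$\partial_iV(t)>\frac{\log n_i}{1-\varepsilon}. \tag{7}$$

By A2, $\partial_lV(t)\ge\frac\eta2\log n$ for every class $l$. Since $t'\le t$ and $\partial_lV$ is nonincreasing, Eq. (3) yields

$$t'_l\le t_l\,e^{-(\varepsilon/2)\partial_lV(t)}\le t_l\,n^{-3\tau}.$$

Hence $H(t')\le C\sigma n^{-3\tau}\log n$ by (2). The maximality of $t'$ gives $(1-\varepsilon/2)V(s)\ge H(s)-H(t')$ on $B$. Since $H(s)\ge|s|$, it follows that

$$V(s)\ge(1+\varepsilon/4)H(s)\quad\text{whenever }|s|\ge\sigma n^{-2\tau}. \tag{8}$$

If $\sigma\le n^{2\tau}$, Theorem 5.1(a) finishes the proof. So assume that $\sigma>n^{2\tau}$, and put $\rho=\sigma n^{-\tau}\in[n^\tau,n^{1-\tau}]$.

At most $2V(t)\le4n$ features have $\lambda_f(t)>2\log n$, and together they contribute at most $4/n$ to $\partial_iV(t)$. By (7) and A2, we can choose a set $R^*$ among the remaining features such that

$$(1+\varepsilon)\log n\le M:=\sum_{f\in R^*}p_{fi}\le2\log n,\qquad p_{fl}\le\frac{2\log n}{\eta\sigma}\quad\text{for all }f\in R^*\text{ and all }l.$$

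Let $w=\lceil3/\tau\rceil$, and fix $j\in I_i$. The probability that $a_j$ has fewer than $w$ nonzero entries in $R^*$ is at most $e^{-M}(eM/w)^w=o(1/n)$.

For $R\subseteq R^*$ of size $w$, let $S_R$ be the support of the kernel after the rows in $R$ are deleted. This set contains $\operatorname{supp}\ker A$ and is independent of the deleted rows. The deletion lowers $V$ by at most $w$. Thus (8) and Lemma 5.1, applied with $\varepsilon/8$, give $\mathbb P(|S_R|\ge\rho)\le n^{-2}$.

Suppose that $j\in\operatorname{supp}\ker A$ and that $A_{fj}\ne0$ for all $f\in R$. Then every row in $R$ must have a further nonzero entry in $S_R\setminus\{j\}$. By independence, the supposed event has probability at most

$$\Big[n^{-2}+\Big(\frac{2\rho\log n}{\eta\sigma}\Big)^w\Big]\prod_{f\in R}p_{fi}\le2n^{-2}\prod_{f\in R}p_{fi}.$$

The sum over $R$ is at most $2M^wn^{-2}$. Hence $\mathbb P(j\in\operatorname{supp}\ker A)=o(1/n)$, and a union bound over $j\in I_i$ completes the proof. ∎

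Next, we show that every direction in $\ker S_w$ sends all the classes in $J(1+\varepsilon)$ to zero.

**Lemma 6.2** *Assume A1 and A2. If $i\in J(1+\varepsilon)$, then w.h.p. $z_i=0$ for every $z\in Z$.*

**Proof** We will reveal some of the data points, leaving at least $cn$ points of class $i$ unrevealed. Let $Y$ be the span of the revealed points. From them we will construct, w.h.p., a set $F$ of features with two properties:

1. The restrictions to $F$ of the vectors in $Y^\perp$ form a space of dimension at most $C$.
2. A new point of class $i$ vanishes outside $F$ with probability at least $\pi$, where $\pi$ is deterministic and $n\pi\to\infty$.

We first show that this suffices. Consider the pairs $(g,z)$ that satisfy the equations defining $Z$ on the revealed points. By property 1, the corresponding pairs $(g|_F,z)$ form a space $K_0$ of dimension at most $C+k$.

Reveal the remaining points of class $i$. Whenever such a point $a_j$ vanishes outside $F$, impose the equation $(g|_F)^T(a_j|_F)=z_i$. Conditioning on this event does not change the law of $a_j|_F$. As long as the current space contains a pair with $z_i\ne0$, Lemma 3.2(c) shows that each point lowers its dimension with probability at least $c\pi$. By Lemma 3.3, such a pair survives with probability at most $\exp(C+k-cn\pi)=o(1)$.

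It remains to construct $F$. Let $t=t^{1+\varepsilon}$, $\sigma=|t|\ge1$ and $\omega=n/\sigma$. By passing to subsequences, it is enough to treat two cases.

*Case 1: $\omega$ is bounded.* Lemma 3.1 gives $H(t)-V(t)\ge\varepsilon\sigma/2$. By Theorem 4.1, $\mathbb E\nu\ge2\kappa n$ for a constant $\kappa>0$. Set aside $\lfloor\kappa n_i/2\rfloor$ points of class $i$, and reveal all other points one at a time. By McDiarmid's inequality, w.h.p. at least $\kappa n$ of them fall in the span of their predecessors.

The number of steps at which this happens although its conditional probability is below $\kappa/2$ is stochastically dominated by a binomial variable with parameters $n$ and $\kappa/2$. That number is less than $\kappa n$ w.h.p. Since the spans increase, w.h.p. there is a class $l$ such that a new point of class $l$ lies in $Y$ with probability at least $\kappa/2$.

Let $U=\operatorname{supp}Y^\perp$. Lemma 3.2(a), applied to a vector of $Y^\perp$ with support $U$, gives $\sum_{f\in U}p_{fl}\le C$. By A2, $\sum_{f\in U}p_{fi}\le C$ as well. Let $F$ consist of all features outside $U$, together with the at most $2C$ features in $U$ that have $p_{fi}>1/2$. Both properties then hold, with $\pi=e^{-2C}$.

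*Case 2: $\omega\to\infty$.* Let $F_0=\{f:\lambda_f(t)>\delta\}$ for a small constant $\delta$. Then $|F_0|\le2V(t)/\delta\le C\sigma\log(e\omega)$. For $f\notin F_0$ and every class $l$, A2 gives $p_{fl}\le\delta/\eta$. Thus, for small $\delta$,

$$-\log(1-p_{fl})\le(1+\varepsilon/2)\,p_{fl}\,e^{-\lambda_f(t)}.$$

By (3), a point of class $l$ vanishes outside $F_0$ with probability

$$\pi_l\ge e^{-(1+\varepsilon/2)\partial_lV(t)}\ge(t_l/n_l)^{1-\varepsilon/4}.$$

In particular, $n_i\pi_i\ge n_i^{\varepsilon/4}$, because $t_i\ge1$. Now choose $l$ with $t_l\ge\sigma/k$, so that $n_l\pi_l\ge c\sigma\omega^{\varepsilon/4}$.

Reveal $\lfloor n_l/2\rfloor$ points of class $l$. Starting from $\mathbb R^{F_0}$, impose orthogonality to each revealed point that vanishes outside $F_0$. While the support $U$ of the current space has $\sum_{f\in U}p_{fl}\ge\eta/2$, each point lowers the dimension with probability at least $c\pi_l$, by Lemma 3.2(b). By Lemma 3.3, this property persists to the end with probability at most

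$$\exp\big(C\sigma\log(e\omega)-c\sigma\omega^{\varepsilon/4}\big)=o(1).$$

By A2, the final support $U$ therefore has $\sum_{f\in U}p_{fi}\le1/2$ w.h.p. Take $F=F_0\setminus U$. Every vector of $Y^\perp$ vanishes on $F$, and property 2 holds with $\pi=\pi_i/2$. ∎

The two lemmas combine to give the main result.

**Theorem 6.1** *Assume A1 and A2, and fix $\varepsilon\in(0,1/2)$. Then w.h.p.*

$$\mathcal O_{J(1-\varepsilon)}\subseteq\mathcal N\subseteq\mathcal O_{J(1+\varepsilon)}. \tag{9}$$

*In particular, if $J(1-\varepsilon)=J(1+\varepsilon)=J$, then w.h.p. NLDA is equivalent to OLDA with the classes in $J$ merged. If $V(\mathbf n)\to\infty$, then w.h.p. we also have*

$$\dim\mathcal O_J=k-\max\{1,|J|\}\quad\text{for every }J\subseteq\{1,\dots,k\}. \tag{10}$$

**Proof** If $i\notin J(1-\varepsilon)$, Lemma 6.1 shows that w.h.p. the indicator vector of $I_i$ is orthogonal to $\ker A$. It then lies in the row space of $A$, so $e_i\in Z$. Together with Lemma 6.2, this gives

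$$Z_{J(1-\varepsilon)}\subseteq Z\subseteq Z_{J(1+\varepsilon)}.$$

Applying $T$ and Lemma 2.1 proves (9).

For (10), apply Lemma 3.3 to the span of the $k$ class indicators, intersected successively with the spaces $r_f^\perp$, and to the property of being nonzero. The support of a nonzero vector in this span contains a whole class. So Lemma 3.2(b) and A2 allow $q_f=c\,v_f(\mathbf n)$.

It follows that the centroids $\mu_i$ are linearly independent, except with probability at most $\exp(k-cV(\mathbf n))$. When they are independent, $\ker T$ consists of the constant vectors, and (10) follows. ∎

The equivalence of the two original methods is therefore governed by the single number

$$\theta^*=\sup\{\theta>0:|J(\theta)|\ge2\}.$$

Replacing every feature by $r$ independent copies divides $\theta^*$ by $r$, so $\theta^*$ plays the role that $n/m$ plays for dense data.

**Corollary 6.1** *Assume A1, A2 and $V(\mathbf n)\to\infty$. If $\theta^*<1-\varepsilon$, then w.h.p. C1 holds and NLDA and OLDA are equivalent. If $\theta^*>1+\varepsilon$, then w.h.p. C1 fails and $\mathcal N$ is a proper subspace of $\mathcal O$.*

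**Proof** In the first case $|J(1-\varepsilon)|\le1$. In the second, $|J(1+\varepsilon)|\ge2$ by monotonicity. Apply Theorem 6.1 and Lemma 2.1. ∎

## 7. Examples

### 7.1 Zipf's Law

Fix $\beta\in(0,1)$ and $\gamma>0$. Let $m/n\to\infty$ and

$$p_{fi}=\min\Big\{\frac12,\Big(\frac Lf\Big)^{1/\beta}\Big\},\qquad L=\frac{\gamma\,n^{1-\beta}}{\Gamma(1-\beta)}. \tag{11}$$

The nonzero values may have arbitrary class-dependent laws. As in the occupancy calculation of Karlin (1967), we compare $V(s)$ at $|s|=\sigma$ with

$$\int_0^\infty\big(1-e^{-\sigma(L/y)^{1/\beta}}\big)\,dy=\Gamma(1-\beta)L\sigma^\beta.$$

Discretization contributes an error of at most one. The cap at $1/2$ contributes $O(Le^{-\sigma/2})$, and the cutoff at $m$ contributes a relative error $O((n/m)^{1/\beta-1})$. Hence

$$V(s)=(1+o(1))\,\gamma n\,(|s|/n)^\beta\quad\text{uniformly for }\log n\le|s|\le n. \tag{12}$$

Only $o(n)$ features have frequency above $n^{-1/2}$. It follows that the expected number of features that occur in the sample is $(\gamma+o(1))n$.

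**Corollary 7.1** *Assume A1 and (11), and let $\gamma_\beta=e^{-\beta}/(1-\beta)$. If $\gamma>\gamma_\beta$, then w.h.p. NLDA and OLDA are equivalent. If $\gamma<\gamma_\beta$, then w.h.p. $\mathcal N=\{0\}$, while $\dim\mathcal O=k-1$.*

**Proof** Put $y=|s|/n$. For $|s|\ge\log n$, Eqs. (2) and (12) give

$$\frac{H(s)}{V(s)}\le(1+o(1))\,\frac{y^{1-\beta}\log(e/y)}{\gamma},$$

with asymptotic equality when $s=y\mathbf n$. The numerator has maximum $\gamma_\beta$, attained at $y=e^{-\beta/(1-\beta)}$. For $1\le|s|\le\log n$, we have $V(s)\ge cL$ and $H(s)=O(\log^2n)$. Thus Theorem 5.1(a) applies when $\gamma>\gamma_\beta$.

If $\gamma<\gamma_\beta$, then $\max\Psi_{1+\varepsilon}\ge cn$ for small $\varepsilon$, so $|t^{1+\varepsilon}|\ge cn$ by (2). By (3), $t^{1+\varepsilon}$ is proportional to $\mathbf n$. Hence $J(1+\varepsilon)$ contains every class, and Theorem 6.1 applies. ∎

For $\beta=0.5$, $0.8$ and $0.9$, the threshold $\gamma_\beta$ is about $1.21$, $2.25$ and $4.07$. It tends to infinity as the Zipf exponent $1/\beta$ tends to one. Thus no fixed ratio of observed features to data points guarantees that NLDA has even one discriminant vector.

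### 7.2 Classes with Different Document Lengths

Take $\lceil\sqrt n\rceil$ Gaussian features and $n^2$ binary features, the latter with $p_{fi}=\alpha_i(\log n)/n^2$. Here the $\alpha_i>0$ are fixed, none equals one, and $\alpha_1<1/2$. The data points are almost surely distinct.

Let $\theta=1\pm\varepsilon$ with $\varepsilon$ small. At $s=n_1n^{-\theta\alpha_1}e_1$,

$$\Psi_\theta(s)\ge n_1n^{-\theta\alpha_1}-\theta\lceil\sqrt n\rceil\ge\sqrt n.$$

So $|t^\theta|\ge n^{1/3}$ by (2). The Gaussian features then contribute $o(1)$ to $\partial_iV(t^\theta)$, while the binary features contribute $(\alpha_i+o(1))\log n$. By (3), $t_i^\theta=n^{1-\theta\alpha_i+o(1)}$. Theorem 6.1 gives, w.h.p.,

$$\mathcal N=\mathcal O_J\quad\text{and}\quad\dim\mathcal N=k-|J|,\qquad\text{where }J=\{i:\alpha_i<1\}.$$

Every dimension from $0$ to $k-1$ occurs for a suitable choice of the $\alpha_i$.

W.h.p., order $n^{1-\alpha_1}$ points of class 1 have no nonzero binary feature. They lie in a space of dimension $\lceil\sqrt n\rceil$, so $n-\operatorname{rank}(S_t)\to\infty$, and the general-position count would predict $\mathcal N=\{0\}$. Yet when $J=\{1\}$, NLDA has all $k-1$ directions and is equivalent to OLDA. In particular, the thresholds for C1 and C2 can differ.

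## 8. Conclusions

In this paper, we have replaced the rank hypothesis in the theorem of Ye and Xiong (2006) by a description in terms of feature frequencies. For naive Bayes data, NLDA is OLDA with certain classes merged, and the maximizer of $H-V$ identifies these classes. This yields sharp thresholds for both C1 and C2. Within the model, the thresholds do not depend on the values that the features take when they are nonzero.

The results are asymptotic, and they assume independent features and a fixed number of classes of comparable size. They do not resolve the critical window in which $J(1-\varepsilon)\ne J(1+\varepsilon)$. Theorems 4.1 and 5.1 allow features that occur in only one class, but our proof of Theorem 6.1 uses A2. Whether A2 can be removed there remains open.
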